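# Superlinear Convergence of Spectral Algorithms with Random Inertia in the Secant Pair

Claude

*Autonomous unpublished manuscript*

**Abstract** In the spectral algorithms of Aji et al., the inertial points are used only to compute the Barzilai–Borwein parameter. In this work, we ask whether inertia of this kind can change the order of convergence. We study the two inertial parameters on symmetric positive definite linear systems, without line search, projection or safeguards. The inertial weights are independent copies of a positive random variable with a bounded, quadratically decaying density. Let the initial residual involve $n$ distinct eigenvalues, with condition number $\kappa$. If $2\le n\le4$ and the support of the weights contains $(0,\bar\alpha)$ for some $\bar\alpha>\kappa-1$, then from every starting point the residual is almost surely $O(\exp(-\exp(k^\theta)))$ for each $\theta<1/(n-1)$. In particular, uniform weights on $(0,1)$ give superlinear convergence on the known open set of four-dimensional problems where the Barzilai–Borwein method is only linear. For $n\ge7$ the rate is almost surely at best linear, and for $n=6$ it is at best $e^{-Ck^2}$. The case $n=5$ is left open.

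**MSC:** 90C20, 65K05, 65F10

**Keywords:** Spectral Gradient Method; Inertial Step; Superlinear Convergence; Random Parameters

## 1. Introduction

Let $H:\mathbb R^d\to\mathbb R^d$ be a continuous mapping. Spectral methods solve the system $H(x)=0$ by the iteration

$$x_{k+1}=x_k-\gamma_kH(x_k).\tag{1.1}$$

Barzilai and Borwein (BB) [1] proposed the parameters

$$\overline\gamma_k=\frac{\|s_k\|^2}{s_k^Ty_k},\qquad \widehat\gamma_k=\frac{s_k^Ty_k}{\|y_k\|^2},\tag{1.2}$$

with the secant pair $s_k=x_k-x_{k-1}$, $y_k=H(x_k)-H(x_{k-1})$. The order of such methods is studied on the model $H(x)=A(x-x^*)$, where $A$ is symmetric positive definite. We write $n$ for the number of distinct eigenvalues present in $H(x_0)$.

On this model, Raydan [2] proved that the BB method converges. Dai and Liao [3] proved an R-linear rate, and Yang and Yuan [4] found the sharp worst-case factor. Superlinear convergence for $n=2$ goes back to [1]. Dai and Fletcher [5] took logarithms of the eigencomponents and discarded some terms. Their simplified recurrences predict a transition from superlinear to linear convergence as $n$ grows.

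Rigorous results on this transition are recent. For three unequally spaced eigenvalues, Gu [6] proved that the BB method is R-superlinear exactly when some Rayleigh quotient comes close enough to the spectrum. Li, Jiang and Hong [7] proved that it is only linear on an open set of problems in each dimension $n\ge4$. Cyclic methods have been treated in [8–10].

Awwal et al. [11] and Aji et al. [12] combined spectral projection methods with the inertial step of Polyak [13],

$$w_k=x_k+\alpha_k(x_k-x_{k-1}).\tag{1.3}$$

The algorithms in [12] have an unusual feature: no step is ever taken from $w_k$. The inertial points serve only to build the spectral parameter, from the pair

$$s_k=w_k-w_{k-1},\qquad y_k=H(w_k)-H(w_{k-1}).\tag{1.4}$$

The experiments in [12] suggest an acceleration, but the analysis there uses only the boundedness of this parameter. This raises a question: *can inertia that acts only on the secant pair change the order of convergence?*

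To isolate the effect, we study (1.1)–(1.4) on the model above. We remove the line search and the projection of [12], and set its shift $r$ and damping $\mu$ to zero. The weights $\alpha_k$ are independent and identically distributed, so, unlike those in [12], they do not tend to zero. Under the suppositions stated in Section 2, our contributions are the following:

- For $n\le4$, we prove almost sure R-superlinear convergence from every starting point. This covers exponentially distributed weights for every condition number $\kappa$, and uniform weights on $(0,1)$ for $\kappa<2$.
- We deduce that inertia removes the four-dimensional obstruction of [7].
- For $n\ge7$, we prove that superlinear convergence has probability zero from every starting point. For $n=6$, we prove the lower bound $e^{-Ck^2}$.

The key observation is that inertia makes the step depend on $H(x_{k-2})$, as in a gradient method with retards [14]. In logarithmic coordinates, the iteration becomes a piecewise linear recurrence with errors that have exponential tails. These coordinates come from [5], and sums of logarithmic depths and scale-by-scale growth are used in [6]. The new ingredients are the error estimate, a growth inequality for the longer delay, and the use of the weights to leave slow regimes.

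Section 2 contains the algorithms and the proofs. Section 3 compares the results with earlier ones, and Section 4 concludes.

## 2. Algorithms and convergence results

**Definition 2.1.** The iteration converges *R-superlinearly* if $\|H(x_k)\|^{1/k}\to0$.

**Algorithm 1: Long inertial spectral step**

**Input:** $x_0\in\mathbb R^d$, $\gamma_0,\gamma_1>0$ and weights $\alpha_1,\alpha_2,\ldots$

**Step 0:** Compute $x_1,x_2$ by (1.1) and $w_1$ by (1.3). Set $k=2$.

**Step 1:** Compute $w_k,s_k,y_k$ by (1.3) and (1.4), and set $\gamma_k=\overline\gamma_k$.

**Step 2:** Compute $x_{k+1}$ by (1.1), increase $k$ by one and return to Step 1.

**Algorithm 2: Short inertial spectral step**

Follow Algorithm 1 with $\gamma_k=\widehat\gamma_k$ in Step 1.

We use the following suppositions.

- **(Q₁)** $H(x)=A(x-x^*)$ with $A$ symmetric positive definite. The vector $H(x_0)$ has nonzero components in exactly $n\ge2$ eigenspaces, with eigenvalues $a_1<\dots<a_n$. Neither $1/\gamma_0$ nor $1/\gamma_1$ is one of these. We put $\kappa=a_n/a_1$.
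- **(Q₂)** The $\alpha_k$ are independent, with a common density $f$ on $(0,\infty)$ such that $(1+t)^2f(t)$ is bounded.
- **(Q₃)** For some $\bar\alpha>\kappa-1$, every open subinterval of $(0,\bar\alpha)$ has positive probability.

**Remark 2.2.** The condition on $\gamma_0,\gamma_1$ only prevents the two starting steps from reducing $n$. Since $H$ is affine, $H(w_k)$ requires no additional evaluation.

Below, $c,C>0$ are constants depending only on the $a_i$ and on $f$. We write $X\asymp Y$ for $cY\le X\le CY$, and $\mathcal F_k=\sigma(\alpha_1,\dots,\alpha_{k-1})$.

Let $\Pi_i$ be the spectral projection for $a_i$, and let $q_k=1/\gamma_k$. Put $p_k^i=\|\Pi_iH(x_k)\|^2$ for Algorithm 1 and $p_k^i=a_i\|\Pi_iH(x_k)\|^2$ for Algorithm 2. Substituting (1.1) into (1.4) gives

$$s_k=\frac{1+\alpha_k}{q_{k-1}q_{k-2}}(A-\tau_k)H(x_{k-2}),\qquad \tau_k=q_{k-2}-\frac{\alpha_{k-1}}{1+\alpha_k}\,q_{k-1}.\tag{2.1}$$

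Hence, for $k\ge2$, both algorithms satisfy

$$q_k=\frac{\sum_i a_i(a_i-\tau_k)^2p^i_{k-2}}{\sum_i(a_i-\tau_k)^2p^i_{k-2}}\in[a_1,a_n],\qquad p^i_{k+1}=\Big(1-\frac{a_i}{q_k}\Big)^2p_k^i.\tag{2.2}$$

Thus $q_k-a_j=P_j(\tau_k)/D(\tau_k)$, where

$$D(\tau)=\sum_i(a_i-\tau)^2p^i_{k-2},\qquad P_j(\tau)=\sum_i(a_i-a_j)(a_i-\tau)^2p^i_{k-2}.$$

If all $p^i_{k-2}$ are positive, then $D>0$, and $P_j$ is a nonzero polynomial because

$$P_j'(a_j)=-2\sum_i(a_i-a_j)^2p^i_{k-2}.\tag{2.3}$$

Given $\mathcal F_k$, the variable $\tau_k$ has a density. By induction, almost surely the iteration is well defined and no $q_k$ equals an $a_i$. We may therefore define

$$z_k^i=k\log\kappa-\tfrac12\log p_k^i.$$

**Definition 2.3.** For a vector $z$ with at least two coordinates, let $z^{(j)}$ be its $j$th smallest coordinate, and let $h_i(z)=\max\{0,\min_{l\ne i}z^l-z^i\}$. An index is *dominant* if its coordinate is minimal. For a sequence $\{z_k\}$, put

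$$m_k=z_k^{(1)},\qquad G_k=z_k^{(2)}-m_k,\qquad \Delta_k=\max_i z_k^i-m_k,\qquad V_k=\Delta_k+G_{k-1}+G_{k-2},$$

$$E_k=\max_{i\ne l}\min\{h_i(z_{k-2}),h_l(z_{k-1}),h_i(z_k)\}.$$

The *errors* $\eta_k$ are defined by

$$z_{k+1}=z_k+2h(z_{k-2})+\eta_k.\tag{2.4}$$

Without errors, step $k$ moves only the index that was dominant at time $k-2$, and moves it by twice the gap $G_{k-2}$. The quantity $E_k$ is positive exactly when two indices alternate as the unique dominant index at times $k-2,k-1,k$.

For the algorithms and $k\ge2$, we have

$$z^i_{k+1}-z^i_k=\log\frac{\kappa q_k}{|q_k-a_i|}\ge0,\qquad \|H(x_k)\|\asymp\kappa^ke^{-m_k}.\tag{2.5}$$

Since $q_k$ cannot be close to two eigenvalues, at most one coordinate moves by more than $C$ in a step. Hence

$$0\le m_{k+1}-m_k\le G_k+C.\tag{2.6}$$

Put $\nu_k=1+\|\eta_k\|_\infty+|\log\alpha_k|$. A dominant coordinate at time $k$ gains at least $2G_k-\nu_{k+2}$ at step $k+2$, while the others are already at least $m_k+G_k$. Therefore

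$$m_{k+3}\ge m_k+G_k-\nu_{k+2}.\tag{2.7}$$

**Lemma 2.4.** *Let (Q₁) and (Q₂) hold. For $k\ge4$ and $u\ge0$,*

$$\mathbb P\big(\nu_k>u+C|\log\alpha_{k-1}|\ \big|\ \mathcal F_k\big)\le Ce^{-cu},\qquad \mathbb P(\nu_k>u\mid\mathcal F_{k-1})\le Ce^{-cu}.$$

*Proof.* Let $\|P\|$ be the largest absolute coefficient of a polynomial $P$. We have $\|D\|\asymp\sum_ip^i_{k-2}$, and (2.3) gives $\|P_j\|\asymp\sum_{i\ne j}p^i_{k-2}$. Hence

$$\|P_j\|/\|D\|\asymp e^{-2h_j(z_{k-2})}.\tag{2.8}$$

Let $P\ne0$ have degree at most two, leading coefficient $\ell$ and complex roots $\zeta$. Then $\|P\|\asymp|\ell|\prod_\zeta\max\{1,|\zeta|\}$. For real $\tau$,

$$\frac{\min\{1,|\tau-\operatorname{Re}\zeta|\}}{2(1+|\tau|)}\le\frac{|\tau-\zeta|}{\max\{1,|\zeta|\}}\le1+|\tau|.$$

Combining this with (2.5) and (2.8), we obtain

$$\|\eta_k\|_\infty\le C+4\log(1+|\tau_k|)+\sum_\zeta\log^+\frac1{|\tau_k-\operatorname{Re}\zeta|},$$

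where $\zeta$ runs over the roots of $D,P_1,\dots,P_n$. These roots are determined by $\mathcal F_k$.

By (Q₂), $1/(1+\alpha_k)$ has a bounded density. By (2.1), the conditional density of $\tau_k$ is therefore at most $C/\alpha_{k-1}$, and $|\tau_k|\le C(1+\alpha_{k-1})$. Each term of the last sum exceeds $u+|\log\alpha_{k-1}|$ with conditional probability at most $Ce^{-u}$. Also $\mathbb P(|\log\alpha_k|>u)\le Ce^{-u}$. This proves the first bound. Averaging over $\alpha_{k-1}$ gives the second. ∎

The next lemma is a form of Hoffman's error bound [15]. It carries inequalities over from the error-free recurrence to (2.4).

**Lemma 2.5.** *Let $\varphi$ and $\psi\ge0$ be obtained from linear forms by finitely many maxima, minima and linear combinations. If $\varphi\ge0$ wherever $\psi=0$, then $\varphi\ge-K\psi$ for some constant $K$.*

*Proof.* Cover the space by finitely many polyhedral cones on which both functions are linear. Each cone has finitely many generators. Choose $K$ so that the inequality holds at all of them. ∎

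**Lemma 2.6.** *Let $2\le j\le4$. Let $z_{t-2},\dots,z_{t+N}\in\mathbb R^j$ be coordinatewise nondecreasing, with $\|\eta_k\|_\infty\le B$ for $t\le k<t+N$. There are absolute constants $c_1\in(0,1)$ and $C$ such that:*

(i) *$V_k\le C(V_{k+1}+B)$ and $V_{k+1}\le C(V_k+B)$ for $t\le k<t+N$;*

(ii) *for $t\le k\le t+N-2$,*

$$\max\{\Delta_k,\Delta_{k+1},\Delta_{k+2}\}\ge4c_1(V_t+m_k-m_t)-CN(E_t+NB).$$

*Proof.* (i) Suppose $\eta_k=0$. If $V_k=0$, then clearly $V_{k+1}=0$. If $V_{k+1}=0$, all coordinates of $z_{k+1}$ agree, so $2G_{k-2}=G_k=0$. Then $z_k=z_{k+1}$ and $V_k=0$. Lemma 2.5 gives both inequalities.

(ii) We proceed in four steps.

*Step 1: Alternation does not increase.* Suppose $\eta_k=0$ and $E_{k+1}>0$, with dominant indices $l,i,l$ at times $k-1,k,k+1$. Then $i$ moved at step $k$. So it was dominant at time $k-2$, and $2G_{k-2}\ge G_k+G_{k+1}$. This gives $E_k\ge E_{k+1}$. By Lemma 2.5, in general

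$$E_k\le E_t+CNB\qquad(t\le k\le t+N).\tag{2.9}$$

*Step 2: Runs without errors.* Consider any sequence $z_{-2},z_{-1},\ldots$ with $\eta_k=0$ for $k\ge0$ and $E_0=0$. Then $E_k=0$ for all $k\ge0$. Choose dominant indices $\iota_k$, keeping $\iota_{k+1}=\iota_k$ whenever possible. A *run* is a maximal time interval on which $\iota_k$ is constant.

For $k\ge0$, a change $\iota_{k+1}\ne\iota_k$ requires $\iota_{k-2}=\iota_k$ and $G_{k-2}>0$. This excludes runs of length two ending at such a time. A run of length one at a time $k\ge2$ would force changes at steps $k,k-1,k-2$, and hence $E_{k-2}>0$. So every run starting at time $2$ or later has length at least three.

If a run starts at $s$ and contains $s+5$, then $2(G_s+G_{s+1}+G_{s+2})\le G_{s+2}$. All gaps then vanish from time $s$ on, and the run is infinite. Thus finite runs have length at most five.

Consider a finite run of the index $i$ that starts at $s\ge7$, and let $l=\iota_{s-1}$. Steps $s$ and $s+1$ move only $l$. Hence $m_s=m_{s+1}=m_{s+2}$, and

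$$u:=G_s\ \le\ v:=G_{s+1}\ \le\ G:=G_{s+2}.$$

Afterwards $i$ moves by $2u,2v,2G$ in turn, and the run ends once it has passed the second coordinate. The run advances $m$ by exactly $G$. There are three cases:

| Case | Condition | Gaps during the run |
|---|---|---|
| (a) | $G<2u$ | $u,\ v,\ G$ |
| (b) | $2u\le G<2u+2v$ | $u,\ v,\ G,\ G-2u$ |
| (c) | $2u+2v\le G$ | $u,\ v,\ G,\ G-2u,\ G-2u-2v$ |

In each case, the last three gaps $e_1,e_2,e_3$ satisfy $e_1,e_3\le2e_2$.

Now let $s\ge12$, and let $e_1,e_2,e_3$ belong to the preceding run. The index $l$ is dominant at time $s-1$ and then moves by $2e_1,2e_2,2e_3$. Hence $G\le10e_2$. If $v<G$, then $l$ holds the second coordinate at times $s$ and $s+1$, so $v-u=2e_2$. We conclude that

$$v=G\quad\text{or}\quad v-u\ge G/5.\tag{2.10}$$

For $k$ from $s+3$ to the start of the next run, the excess $\sum_{r=s}^{k-1}G_r-2(m_k-m_s)$ takes the following values:

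- in case (a), $u+v-G$;
- in case (b), $G+v-3u$ and $v-u$;
- in case (c), $G+v-3u$, $\ 2G-5u-3v$ and $G-3u-v$.

Each value is at least $v-u$. If $v=G$, each is also at least $G/2$. By (2.10), the excess is at least $G/5$. Adding over runs, we get, for every run start $s\ge12$ and all $k\ge s$,

$$\sum_{r=s}^{k-1}G_r\ge\frac{11}5(m_k-m_s).\tag{2.11}$$

*Step 3: A potential.* Define

$$W_k=\sum_i(z^i_{k+2}-m_k),\qquad Y_k=W_k-\tfrac25m_k.$$

Without errors, $Y_{k+1}-Y_k=2G_k-(j+\frac25)(m_{k+1}-m_k)$. Since $j\le4$, (2.11) gives $Y_k\ge Y_s$ after each run start $s\ge12$. Five consecutive times either contain a run start or lie in an infinite run, where $Y$ is constant. So, in the setting of Step 2,

$$Y_{17}\ge\min\{Y_{12},\dots,Y_{16}\}.$$

Return to the given sequence. Apply Lemma 2.5 to this inequality, with $\psi$ equal to the initial value of $E$ plus the sum of the error norms. For $t+12\le k\le t+N-7$, we obtain

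$$Y_{k+5}\ge\min\{Y_k,\dots,Y_{k+4}\}-C(E_{k-12}+B).$$

Write $\mathcal E=N(E_t+NB)$. By (2.9) and induction, for each $k\in[t+18,t+N]$ there is $r\in[t+12,t+16]$ such that

$$W_{k-2}\ge W_r+\tfrac25(m_{k-2}-m_r)-C\mathcal E.\tag{2.12}$$

*Step 4: Conclusion.* At most one coordinate moves by more than $B$ in a step, so $m_{s+1}-m_s\le G_s+B$. Together with monotonicity, this gives

$$V_{s+2}/3\le W_s\le4V_{s+2}+8B,\qquad m_{s+2}-m_s\le W_s.$$

By (i), $V_t+m_r-m_t\le C(W_r+B)$. Hence (2.12) yields

$$V_t+m_k-m_t\le C(V_k+\mathcal E).$$

For $k<t+18$, the same bound follows directly from (i). Finally, (2.4) gives $2G_{s-2}\le\Delta_s+\Delta_{s+1}+2B$. Therefore $V_k\le3\max\{\Delta_k,\Delta_{k+1},\Delta_{k+2}\}+2B$, which proves (ii). ∎

The next lemma treats the weights as controls.

**Lemma 2.7.** *Let $\bar\alpha>\kappa-1$, and let $I\subset\{1,\dots,n\}$ have at least two elements. Start the recursion for $\tau_k,q_k,p_k$ in (2.1)–(2.2) from data $(p_{t-2},q_{t-2},q_{t-1},\alpha_{t-1})$. Suppose that $p_{t-2}$ has support $I$, that $\alpha_{t-1}>0$, and that $q_{t-2},q_{t-1}\in[a_1,a_n]$ avoid $a_I=\{a_i:i\in I\}$. Then one of the following holds:*

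(i) *some weights $\alpha_t,\dots,\alpha_k\in(0,\bar\alpha)$ give $q_k\in a_I$;*

(ii) *for all weights in $(0,\bar\alpha)$, the spread $\Delta_k$ of the coordinates in $I$ tends to infinity.*

*Proof.* Suppose (i) fails. For $k\ge t$, the number $q_k$ is continuous in the weights. By connectedness, it stays in one open interval $U_k$ between consecutive points of $a_I$, whatever the weights are.

Put $\bar a(p)=\sum a_ip^i/\sum p^i$. For $k\ge t+1$, fix the weights up to $\alpha_{k-2}$ and let $\alpha_{k-1}\to0$. Then $\tau_k\to q_{k-2}$ and $q_k\to\bar a(p_{k-1})$. Hence $\bar a(p_{k-1})\in\overline{U_k}$ for all weights.

Let $a=\min a_I$ and $k\ge t+2$. For small $\alpha_{k-1}$, we have $\tau_k>a$. For $(\alpha_{k-1},\alpha_k)$ near $(\bar\alpha,0)$, we have $\tau_k<a_n-(\kappa-1)a_1\le a$. So some weights give $\tau_k=a$.

If $|I|=2$, these weights make $q_k$ the other point of $a_I$, a contradiction. Thus $|I|\ge3$. Since $(a_i-a)^2$ increases on $a_I$, they give

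$$q_k>\bar a(p_{k-2})\ge\inf U_{k-1}.$$

Hence $U_k$ never moves to the left, and it is eventually constant. Two points $a_i,a_l$ of $a_I$ lie on the same side of the final interval. If $a_i$ is the nearer one, then eventually

$$\frac{|q_k-a_i|}{|q_k-a_l|}\le1-\frac{|a_i-a_l|}{a_n}.$$

Therefore $z_k^i-z_k^l\to\infty$. ∎

We now argue by induction on the number of components of comparable size. We set $z^{(n+1)}=\infty$.

**Lemma 2.8.** *Let (Q₁)–(Q₃) hold, let $1\le j\le n\le4$, and let $b>j-1$. There are $\delta,S_0>0$ such that, for $S\ge S_0$, $t\ge4$ and $N=\lceil(\log S)^b\rceil$,*

$$\mathbb P(m_{t+N}<m_t+S\mid\mathcal F_t)\le\exp(-(\log S)^\delta)$$

*on the event $\{z_t^{(j+1)}\ge m_t+3S\}$.*

*Proof.* For $j=1$, this follows from (2.7) and Lemma 2.4. Let $j\ge2$, and assume the statement for $j-1$ with an exponent $b'\in(j-2,b-1)$.

Let $I$ index the $j$ smallest coordinates of $z_t$, and put

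$$\sigma=\min\{k\ge t:\ \max_{i\in I}z_k^i\ge m_t+2S\}.$$

Before $\sigma$, the coordinates outside $I$ exceed those in $I$ by at least $S$. So, for $t+2\le k<\sigma$, the coordinates in $I$ satisfy (2.4) by themselves, with the same errors. In this proof, $\Delta_k$ and $V_k$ are computed from these coordinates. In particular, $V_k<6S$ at these times.

We shall prove that

$$\mathbb P\big(\sigma\le k+C(\log S)^{b'+1}\ \big|\ \mathcal F_k\big)\ge c\qquad(k\ge t+2),\tag{2.13}$$

where the constants may now depend on $b'$. For a large constant $R$, call a time $k\in[t+2,\sigma)$ *ready* if

$$V_k>R,\qquad E_k<V_k^{1/2},\qquad |\log\alpha_{k-1}|<V_k^{1/4}.$$

Put $\Lambda=[\bar\alpha/3,2\bar\alpha/3]$. In each step below, $t+2\le k_0<\sigma$, and probabilities are conditional on $\mathcal F_{k_0}$.

*Step 1: From a ready time $k_0$, with probability at least $1/2$, the time $\sigma$ comes within $C(\log S)^{b'+1}$ steps.*

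Let $X=V_{k_0}$. For $r\ge0$ and a constant $K$ fixed below, put

$$X_r=2^rX,\qquad M_r=\lceil(\log X_r)^{b'}\rceil,\qquad N_r=\lceil K(\log X_r)^{b'+1}\rceil.$$

Consider the event that, for all $r\ge0$ and $k_0\le k\le k_0+N_r$, we have $\nu_k\le X_r^{1/3}$ and

$$z_k^{(j)}\ge m_k+3c_1X_r\ \Longrightarrow\ m_{k+M_r}\ge m_k+c_1X_r.$$

By Lemma 2.4 and the induction hypothesis, it fails with probability at most

$$\sum_{r\ge0}(N_r+1)\Big(Ce^{-cX_r^{1/3}}+e^{-(\log (c_1X_r))^{\delta'}}\Big)$$

for some $\delta'>0$. This is at most $1/2$ when $R$ is large.

On this event, let $T_r$ be the first $k\ge k_0$ with $X+m_k-m_{k_0}\ge X_r$. Suppose that $k\ge T_r$, $k+2<\sigma$ and $k+2\le k_0+N_r$. For large $R$, Lemma 2.6 gives

$$\max\{\Delta_k,\Delta_{k+1},\Delta_{k+2}\}\ge4c_1X_r-CN_r\big(X^{1/2}+N_rX_r^{1/3}\big)\ge3c_1X_r.$$

Hence $m$ gains $c_1X_r$ within $M_r+2$ steps. After $\lceil1/c_1\rceil$ repetitions, we reach $T_{r+1}$ or $\sigma$.

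Since $T_0=k_0$ and $r+1\le2\log X_r$, the levels $0,\dots,r$ take at most $C(\log X_r)^{b'+1}$ steps in total. We fix $K$, before $R$, so that this is at most $N_r-2$. The argument then applies to every level in turn. For the first $r$ with $X_r\ge8S$, we have $T_r\ge\sigma$. This proves Step 1.

*Step 2: There is a constant $R'$ with the following property. If $E_{k_0}>R'$ and $\alpha_{k_0-1}\in\Lambda$, then, with probability at least $c$, a ready time or $\sigma$ comes within $C\log S$ steps.*

Suppose first that $E_k,E_{k+1},E_{k+2}>0$, with $i$ dominant at time $k$ and $l$ at time $k+1$. At step $k$, all coordinates except $i$ move by at most $\nu_k$. Hence $z_k^l-z_k^i=G_k+O(\nu_k)$. Likewise, $z^i_{k+1}-z^l_{k+1}=G_{k+1}+O(\nu_{k+1})$. Adding these gives

$$G_{k+1}+G_k=2G_{k-2}+O(\nu_k+\nu_{k+1}).$$

Define

$$J_k=G_k+2G_{k-1}+2G_{k-2},\qquad L_k=(G_k-G_{k-2})+\sqrt{-1}\,(G_{k-1}-G_{k-2}).$$

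Then $|L_k|\le J_k\le2V_k$, and, up to errors $O(\nu_k+\nu_{k+1})$,

$$J_{k+1}=J_k,\qquad L_{k+1}=(-1+\sqrt{-1})L_k.\tag{2.14}$$

Let $\mathcal B(s)$ be the event that $\nu_{s+r}\le K_1(1+r)$ for all $r\ge0$. By Lemma 2.4, we can fix $K_1$ so that $\mathcal B(s)$ has probability at least $1/2$ given $\mathcal F_{s-1}$, and also given $\mathcal F_s$ when $\alpha_{s-1}\in\Lambda$.

*Claim.* There is a constant $K_2$ such that the following holds for large $R'$. If $E_s>0$, $J_s>R'$, $|L_s|\ge K_2$ and $\mathcal B(s)$ occurs, then a ready time or $\sigma$ comes within $C\log S$ steps of $s$.

To see this, let $s'$ be the first time after $s$ at which $E$ vanishes or $\sigma$ is reached. For large $K_2$ and $s+r\le s'-2$, (2.14) gives

$$|L_{s+r}|\ge2^{r/2}(K_2-CK_1)\ge2^{r/2},\qquad |J_{s+r}-J_s|\le CK_1(1+r)^2.$$

Since $|L|\le J$, we get $s'-s\le C\log J_s\le C\log S$. We also get $J\ge J_s/2$ at time $\max\{s,s'-2\}$. If $s'<\sigma$, Lemma 2.6(i) gives $V_{s'}\ge cJ_s$. Moreover, $E_{s'}=0$ and $|\log\alpha_{s'-1}|\le C\log J_s$. So $s'$ is ready, and the claim is proved.

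Write $k=k_0$. If $|L_k|\ge K_2$, apply the claim with $s=k$. Otherwise, for a small constant $\varepsilon$ and a large constant $K_3$, consider the event

$$\{\alpha_k<\varepsilon\}\cap\mathcal B(k+2)\cap\{\nu_k+\nu_{k+1}\le K_3\}.$$

The first two events hold together with probability at least $\frac12\mathbb P(\alpha_k<\varepsilon)>0$. For large $K_3$, the whole event has at least half this probability. We choose $\varepsilon$ first, then $K_3$, and then $R'$.

On this event, we may assume $k+2<\sigma$. If $E_{k+1}$ or $E_{k+2}$ vanishes, that time is ready by Lemma 2.6(i). Otherwise, one index $i$ is dominant at times $k-1,k+1$, and another index $l$ at times $k,k+2$.

At step $k-1$, the coordinate $i$ moves by at least $2R'$. By (2.5), $|q_{k-1}-a_i|\le Ce^{-2R'}$, and all other coordinates move by at most $C$. Since $G_k>R'$, every third component of $p_{k-1}$ is at most $Ce^{-2R'}p^l_{k-1}$. In particular, $p^l_{k-1}/p^i_{k-1}=e^{-2G_{k-1}}\le\varepsilon^2$. By (2.1), $|\tau_{k+1}-a_i|\le C\varepsilon$. Hence (2.2) gives

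$$|q_{k+1}-a_i|\ge\frac{c\,p^l_{k-1}}{\varepsilon^2p^i_{k-1}+p^l_{k-1}}\ge c\,\varepsilon^{-2}e^{-2G_{k-1}},$$

with $c$ independent of $\varepsilon$. At step $k+1$, the coordinate $i$ moves by at least $G_{k+1}+G_{k+2}$. Using (2.5) and $|G_k-G_{k-1}|\le2K_2$, we obtain

$$(G_{k+2}-G_k)+(G_{k+1}-G_k)\le4K_2+C-2\log(1/\varepsilon).$$

For small $\varepsilon$, this forces $|L_{k+2}|\ge K_2$. Also $J_{k+2}\ge2G_k>R'$. The claim with $s=k+2$ completes Step 2.

Now fix $R''$ so large that a time $k<\sigma$ is ready whenever $V_k>R''$, $E_k\le R'$ and $\alpha_{k-1}\in\Lambda$.

*Step 3: Let $V_{k_0}\le R''$ and $\alpha_{k_0-1}\in\Lambda$. With probability at least $c$, within $C$ steps we reach $\sigma$, a ready time, or a time $k$ with $V_k>R''$ and $\alpha_{k-1}\in\Lambda$.*

By (2.5) and (2.6), $\Delta_{k-1}\le\Delta_k+G_{k-1}+C$. So the spreads at times $k_0-2,k_0-1,k_0$ are bounded. It follows that $q_{k_0-2}$ and $q_{k_0-1}$ are bounded away from $a_I$. Normalize $p_{k_0-2}$ to have sum one. Its entries in $I$ are then bounded below, and the others are at most $e^{-2S}$. Thus the data at time $k_0$ lie within $Ce^{-2S}$ of a fixed compact set $\mathcal K$ of data allowed in Lemma 2.7.

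Take a point of $\mathcal K$. In case (i) of that lemma, fix such weights, and let $k$ be the first time with $q_k\in a_I$. The recursion is continuous up to this time. For nearby data and weights, $\Delta_{k+1}$ is arbitrarily large, while $E_{k+1}\le G_k$ and $|\log\alpha_k|$ stay bounded. So $k+1$ is almost surely ready, unless $\sigma$ has been reached.

In case (ii), take all weights equal to $\bar\alpha/2$ until $\Delta_k>R''$. This inequality and the condition $\alpha_{k-1}\in\Lambda$ persist for nearby data and weights.

Each point of $\mathcal K$ therefore has a neighbourhood on which some open box of weights succeeds. The box has positive probability by (Q₃). A finite subcover proves Step 3 for all large $S$.

*Step 4: Conclusion.* From any time $k$, the event $\alpha_k\in\Lambda$ has a fixed positive probability. Applying Steps 3, 2 and 1 as needed, at the successive stopping times, proves (2.13). Repeating (2.13) gives

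$$\mathbb P(\sigma>t+N/2\mid\mathcal F_t)\le\exp\big(-c(\log S)^{b-b'-1}\big).$$

If $k\ge\sigma$ and $m_k<m_t+S$, then $z_k^{(j)}\ge m_t+2S\ge m_k+S$. So the induction hypothesis applies with $S/3$ in place of $S$. At most three applications bring $m$ to $m_t+S$, except with probability $3\exp(-(\log(S/3))^{\delta'})$. For large $S$, they take fewer than $N/2$ steps. The lemma follows with a small enough $\delta$. ∎

**Theorem 2.9.** *Let (Q₁)–(Q₃) hold with $n\le4$, and let $\{x_k\}$ be generated by Algorithm 1 or 2. For every $0<\theta<1/(n-1)$, almost surely*

$$\|H(x_k)\|\le\exp\big(-\exp(k^\theta)\big)\quad\text{for all large }k.$$

*In particular, the convergence is almost surely R-superlinear.*

*Proof.* Choose $b\in(n-1,1/\theta)$. Apply Lemma 2.8 with $j=n$, $t=4$ and $S=\exp((k-4)^{1/b})$. Its hypothesis holds automatically, so for large $k$,

$$\mathbb P\big(m_k<m_4+\exp((k-4)^{1/b})\big)\le\exp\big(-(k-4)^{\delta/b}\big).$$

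These probabilities are summable. The Borel–Cantelli lemma and (2.5) give the result. ∎

**Theorem 2.10.** *Let (Q₁) and (Q₂) hold, and let $\{x_k\}$ be generated by Algorithm 1 or 2. There is a constant $C$, depending only on the $a_i$ and $f$, such that almost surely, for all large $k$,*

$$\|H(x_k)\|\ge e^{-Ck}\quad\text{if }n\ge7,\qquad\qquad \|H(x_k)\|\ge e^{-Ck^2}\quad\text{if }n=6.$$

*Proof.* Lemma 2.4 gives $\mathbb E(e^{c\nu_r}\mid\mathcal F_{r-1})\le C$, and $\nu_{r-2}$ is $\mathcal F_{r-1}$-measurable. Apply Markov's inequality to the exponentials of the sums over even and odd indices. By the Borel–Cantelli lemma, almost surely $\sum_{r=4}^k\nu_r\le Ck$ for all large $k$.

Sum (2.4) over coordinates and times, and use (2.7). For large $k$,

$$nm_k+G_k\le\sum_iz_k^i\le2\sum_{r=2}^{k-3}G_r+Ck\le2\sum_{r=2}^{k-3}(m_{r+3}-m_r)+Ck\le6m_k+Ck.$$

If $n\ge7$, then $m_k\le Ck$. If $n=6$, then $G_k\le Ck$, and (2.6) gives $m_k\le Ck^2$. Both claims now follow from (2.5). ∎

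## 3. Comparison with existing results

Li, Jiang and Hong [7, Theorem 2.1] construct a nonempty open set of $4\times4$ symmetric positive definite matrices with simple spectrum and, for each matrix, a nonempty open set of starting points. On these problems, the long BB method, started with $\gamma_0=\gamma_1$ equal to the inverse Rayleigh quotient of $H(x_0)$, satisfies

$$\|\Pi_iH(x_k)\|\ge10^{-6k}\|\Pi_iH(x_0)\|>0\quad\text{for all }i,k.\tag{3.1}$$

The spectra in their construction lie in $(4.99,8.01)$.

**Corollary 3.1.** *Apply Algorithm 1 to any problem in this family, with the same two starting steps. With $\alpha_k\equiv0$, the convergence is not R-superlinear. With independent uniform weights on $(0,1)$, it is almost surely R-superlinear, with the bound of Theorem 2.9 for every $0<\theta<1/3$.*

*Proof.* With zero weights, Algorithm 1 is the long BB method, so (3.1) applies. This bound also shows that the two starting steps remove no component, so (Q₁) holds. The uniform law satisfies (Q₂). It satisfies (Q₃) with $\bar\alpha=1$, because $\kappa<2$. ∎

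**Remark 3.2.** For $n=3$, Gu [6] obtains the bound $\exp(-\exp(c\sqrt k))$ for the BB method. It requires unequally spaced eigenvalues and an orbit whose Rayleigh quotient comes close to the spectrum. Theorem 2.9 has a slightly smaller exponent, but needs neither condition.

**Remark 3.3.** Cyclic steepest descent converges doubly exponentially from almost every starting point when $n$ is less than twice the cycle length [8]. That rate is faster than ours. However, the method uses exact line searches and has exceptional starting points [10]. Algorithms 1 and 2 use only secant information, and Theorem 2.9 has no exceptional starting points.

## 4. Conclusion

Inertia that acts only on the secant pair can change the order of a spectral method. On symmetric positive definite systems, with random weights satisfying (Q₂) and (Q₃), both inertial BB parameters give almost sure superlinear convergence for up to four distinct eigenvalues. This includes an open set of problems on which the BB method is only linear. From seven eigenvalues on, the rate is almost surely at best linear.

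The rate of Theorem 2.9 is impossible for $n\ge6$, so only $n=5$ is undecided for that rate. We have not excluded a slower superlinear rate for $n=6$. The results are asymptotic, and they do not cover vanishing weights or the line search and projection used in [12].
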